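# A Johnson–Lindenstrauss Lemma for Every Shift-Invariant Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Fourier features (RFF) fail to preserve the kernel distance with relative error for many shift-invariant kernels. Cheng, Jiang, Wei and Wei (ICLR'23) proved this, gave a different embedding for Laplacian kernels, and left open whether general shift-invariant kernels admit efficient data-oblivious dimension reduction. We show that all of them do, with the Johnson–Lindenstrauss dimension $O(\varepsilon^{-2}\log n)$ and with constants independent of the kernel. The reason is that $O(\varepsilon^{-2}d\log\frac{d\Delta}{\varepsilon\rho})$ suitably weighted Fourier features preserve all kernel distances between $d$-dimensional points of magnitude $\Delta$ and precision $\rho$. For fixed $\varepsilon$, this number is optimal for all $d$ and $\Delta/\rho$.

We also determine the limits of such embeddings. Their worst-case circuit size on $b$-bit inputs is $\widetilde\Theta(b^2)$. They need a preprocessing step that depends on the kernel. This step is explicit for the standard kernels, but in general it requires exponentially many black-box queries. Finally, no embedding of polynomial size exists for the kernel distance between two *pairs* of points.

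## 1 Introduction

We study data-oblivious dimension reduction for the kernel distance. A kernel $K$ on $\mathbb R^d$ has a feature mapping $\varphi$ into a Hilbert space, with $K(x,y)=\langle\varphi(x),\varphi(y)\rangle$. The kernel distance is
$$\operatorname{dist}_\varphi(x,y)=\|\varphi(x)-\varphi(y)\|_2 .$$
By the Johnson–Lindenstrauss (JL) lemma (Johnson & Lindenstrauss, 1984), the distances among $n$ feature vectors can be represented with relative error $\varepsilon$ in $O(\varepsilon^{-2}\log n)$ dimensions. However, the lemma needs the feature vectors explicitly, and computing them requires the whole data set. One would like a mapping that is chosen before the data is seen and is quickly evaluated on each point. Euclidean algorithms for clustering, nearest neighbor search and matching would then apply directly to the kernel distance.

For shift-invariant kernels, $K(x,y)=K(x-y)$, the natural candidate is RFF (Rahimi & Recht, 2007). It achieves relative error for Gaussian kernels (Chen & Phillips, 2017). Cheng et al. (2023) extended this to analytic kernels, with constants that depend on the kernel. They also showed that RFF fails for a range of kernels including the Laplacian, and they handled the Laplacian by a construction specific to $\ell_1$. They proposed JL-style dimension reduction for general shift-invariant kernels as an open direction.

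The general case is difficult because a shift-invariant kernel need not be smooth, monotone or isotropic. Its distance can be very small at far-away points, on many unrelated scales. Each such distance may be determined by frequencies that RFF almost never samples.

### 1.1 Our Contributions

Throughout, kernels are real, continuous, positive definite and shift-invariant, with $K(0)=1$. Thus $K(x)=\int\cos\langle\omega,x\rangle\,d\mu(\omega)$ for a probability measure $\mu$, the *spectral measure*. We model inputs of magnitude $\Delta$ and precision $\rho$ by the grid
$$X=\rho\cdot\{-N,\dots,N\}^d,\qquad N=\Delta/\rho\in\{1,2,\dots\}.$$
An input has $b=\log_2|X|$ bits. For any mapping $\Pi$ we write $\operatorname{dist}_\Pi(x,y)=\|\Pi(x)-\Pi(y)\|_2$. No hidden constant depends on $K$.

**Upper Bounds.** Our main result makes no further assumption on the kernel.

**Theorem 1.1 (JL for every shift-invariant kernel).** *For every kernel $K$ and $0<\varepsilon,\delta\le\frac12$, there is a data-oblivious random mapping $\Pi:\mathbb R^d\to\mathbb R^D$ with $D=O(\varepsilon^{-2}\log\frac1\delta)$ such that, for every $x,y\in X$,*
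$$\Pr\big[\,|\operatorname{dist}_\Pi(x,y)-\operatorname{dist}_\varphi(x,y)|\le\varepsilon\operatorname{dist}_\varphi(x,y)\,\big]\ge1-\delta .$$
*Evaluating $\Pi$ takes $O\big((d+D)\,\varepsilon^{-2}d\log\frac{dN}{\varepsilon}\big)$ arithmetic and trigonometric operations.*

Taking $\delta=n^{-3}$ handles any $n$ points. The theorem follows from a deterministic statement about the entire grid. A *Fourier mapping with $m$ frequencies* has the form
$$\Phi(x)=\big(\sqrt{w_s}\cos\langle\omega_s,x\rangle,\ \sqrt{w_s}\sin\langle\omega_s,x\rangle\big)_{s=1}^m,\qquad w_s\ge0 .$$

**Theorem 1.2 (Few frequencies suffice).** *For every kernel $K$ and $0<\varepsilon\le\frac12$, there is a Fourier mapping $\Phi$ with $m=O(\varepsilon^{-2}d\log\frac{dN}\varepsilon)$ frequencies and $\sum_s w_s=1$ such that*
$$\operatorname{dist}_\Phi(x,y)^2\in(1\pm\varepsilon)\operatorname{dist}_\varphi(x,y)^2\qquad\text{for all }x,y\in X .$$
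*Moreover, all real $x,y\in[-\Delta,\Delta]^d$ satisfy*
$$|\operatorname{dist}_\Phi(x,y)-\operatorname{dist}_\varphi(x,y)|\le\varepsilon\operatorname{dist}_\varphi(x,y)+3\sqrt\tau,\qquad \tau=\int\min\{4,\rho^2\|\omega\|_1^2\}\,d\mu .$$

If $\mu$ has a finite moment of some positive order, as it does for Laplacian and Matérn kernels, then $\tau$ decays polynomially in $\rho$. So for real inputs, $m$ is logarithmic in the inverse of the additive error.

The proof uses the volume approach to sparsification of Reis & Rothvoss (2026), and a symmetry argument that Basu, Kothari, Meka & Tudose (2026) gave for finite abelian groups. That argument rests on the fact that a stationary random function on a finite group $G$ is maximized at the identity with probability at least $1/|G|$. This fails on a box, where the maximum may always lie on the boundary. Our main technical contribution is a substitute for it. We treat one distance scale at a time, replace heavy frequencies by lighter harmonics, and climb to an approximate local maximum. A sumset argument then bounds the total cost of all scales, however far apart they are.

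**Dimension Bound for Kernel Clustering.** Cheng et al. (2023) showed that $O(\varepsilon^{-2}(\log^3\frac k\delta+\log^3\frac1\varepsilon))$ dimensions preserve the kernel $k$-means cost for analytic kernels. On the grid we obtain $O(\varepsilon^{-2}\log\frac{k}{\varepsilon\delta})$ for every kernel, which matches the Euclidean bound (Corollary 3.4).

**Finding the Frequencies.** The frequencies in Theorem 1.2 are chosen once for each kernel, and Theorem 1.1 does not count that time. With polynomially more frequencies, the choice reduces to a simple modification of RFF.

**Theorem 1.3 (Tilted RFF; see Section 3.3).** *For every kernel $K$ that is not identically $1$ on $X-X$, there is a set $A\subseteq X-X$ of $O(d\log(2dN))$ points with the following property. Let*
$$q(\omega)=\frac1{|A|}\sum_{a\in A}\frac{1-\cos\langle\omega,a\rangle}{1-K(a)} .$$
*Draw $m=O(\varepsilon^{-2}d^2\log^2(2dN)\log\frac1\delta)$ independent frequencies from $q\,d\mu$, and set $w_s=1/(m\,q(\omega_s))$. Then each squared distance in $X$ is preserved within $1\pm\varepsilon$ with probability at least $1-\delta$.*

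*If $K$ is nonincreasing in each $|x_i|$, one may take for $A$ the points $a=2^j\rho e_i$ with $1\le 2^j\le2N$ and $K(a)<1$.*

The explicit case covers every kernel that is a nonincreasing function of an $\ell_p$ norm, and products and mixtures of such kernels. For general $K$, no efficient black-box construction exists, even with access to both values of $K$ and samples from $\mu$ (Theorem 4.3).

**Lower Bounds.** Both the number of frequencies and the quadratic cost of the mapping are necessary.

**Theorem 1.4 (Optimality; see Theorems 4.1 and 4.2).**

1. *For every $d$, $N$ and distortion bound, some kernel requires $\Omega(d\log(2dN))$ frequencies in any Fourier mapping of $X$.*
2. *For some kernel, any random mapping with relative error $\frac1{50}$, additive error $\frac1b$ and failure probability $b^{-3}$ requires Boolean circuits of size $\Omega(b^2/\log^3b)$, whatever its form and target dimension.*

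With the parameters of the second statement, our mapping has circuits of size $b^2\operatorname{polylog}b$ (Remark 3.5).

**Going beyond Single Points.** The kernel distance extends to sets of points, where it is known as maximum mean discrepancy. The Euclidean JL transform is linear, so it preserves this quantity too. For general shift-invariant kernels, efficient embeddings cease to exist already for sets of size two.

**Theorem 1.5 (Two-point sets; see Theorem 5.1).** *For some kernel on $\mathbb R^d$, any oblivious embedding that approximates $\|\varphi(x_1)+\varphi(x_2)-\varphi(y_1)-\varphi(y_2)\|_2$ on $\{-1,0,1\}^d$ within a finite factor needs a description of $\exp(\Omega(\log^2d/\log\log d))$ bits.*

### 1.2 Related Work

Besides the work above, relative error for Gaussian kernels was studied for point sets by Phillips & Tai (2020) and on manifolds by Dutta & Dutta (2026). Mahabadi et al. (2026) accelerate RFF for radial kernels. Reweighted Fourier features (Avron et al., 2017; Erdélyi et al., 2020) and tensor sketches (Ahle et al., 2020) give regularized spectral approximations. These oblivious constructions concern particular families of kernels.

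The analogue of Theorem 1.2 for a finite abelian group $G$ is the sparsification of Cayley graphs. It was studied by Khanna et al. (2024), Hsieh et al. (2026) and Basu, Kothari, Liu & Meka (2026), and for cyclic groups by Maalouf et al. (2022). The closest result to ours is the optimal bound $O(\varepsilon^{-2}\log|G|)$ of Basu, Kothari, Meka & Tudose (2026). After rounding the frequencies, their theorem would give $O(\varepsilon^{-2}d(\log(dN)+p))$ frequencies in our setting, with an extra additive error $2^{-p}$. This gives no uniform bound for relative error, since nonzero kernel distances on $X$ can be arbitrarily small. The answer for boxes is also different from that for groups: when $N=1$ it is $\Theta(d\log d)$, whereas $\log|X|=O(d)$.

Theorem 1.3 uses a subset-sum counting argument of a kind that also appears in work on Cayley sparsifiers. Theorem 1.5 uses set systems modulo $6$ (Barrington et al., 1994; Grolmusz, 2000), which also underlie matching vector codes (Efremenko, 2012).

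## 2 Preliminaries

By rescaling we assume $\rho=1$. Let $B=X-X=\{-2N,\dots,2N\}^d$, and put
$$h_\omega(x)=1-\cos\langle\omega,x\rangle=\tfrac12\big|1-e^{\mathrm i\langle\omega,x\rangle}\big|^2,\qquad \psi=1-K=\int h_\omega\,d\mu .$$
Then $\operatorname{dist}_\varphi(x,y)^2=2\psi(x-y)$ and $\operatorname{dist}_\Phi(x,y)^2=2\sum_sw_sh_{\omega_s}(x-y)$.

**Fact 2.1.** *If $f=\int h_\omega\,d\nu$ for a finite positive measure $\nu$, then $|x|_f:=\sqrt{f(x)}$ is even and subadditive. In particular, $h_{\lambda\omega}\le\lambda^2h_\omega$ for every positive integer $\lambda$.*

This follows from $|1-e^{\mathrm i(\alpha+\beta)}|\le|1-e^{\mathrm i\alpha}|+|1-e^{\mathrm i\beta}|$ and Minkowski's inequality.

**Fact 2.2.** *If $u,L>0$ and $u\le d\log_2(Lu)$, then $u\le2d\log_2(2dL)$.*

Indeed, $d\log_2(Lu)=d\log_2(2dL)+d\log_2\frac u{2d}\le d\log_2(2dL)+\frac u2$.

We use the following three results.

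**Theorem 2.3 (Harris, 1960).** *Under a product measure on $[-1,1]^m$, coordinatewise increasing events $\mathcal G_1,\dots,\mathcal G_k$ satisfy $\Pr[\bigcap_j\mathcal G_j]\ge\prod_j\Pr[\mathcal G_j]$.*

**Theorem 2.4 (Milman & Pajor, 2000).** *A convex body $C\subset\mathbb R^m$ with centroid $c$ satisfies $\operatorname{vol}((C-c)\cap(c-C))\ge2^{-m}\operatorname{vol}(C)$.*

**Theorem 2.5 (Reis & Rothvoss, 2023; a case of Theorem 6 in the arXiv version).** *There is an absolute constant $C_0$ with the following property. Let $Q\subset\mathbb R^m$ be a symmetric convex set of standard Gaussian measure at least $e^{-4m}$, and let $H$ be a subspace of dimension at least $3m/4$. Then some $v\in(C_0Q)\cap H\cap[-1,1]^m$ has at least $m/2$ coordinates equal to $\pm1$.*

## 3 Upper Bounds

Section 3.1 proves Theorem 1.2. Section 3.2 derives Theorem 1.1 and the clustering bound, and Section 3.3 proves Theorem 1.3.

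### 3.1 Proof of Theorem 1.2: Few Frequencies Preserve All Distances

We start with a finitely supported spectral measure and repeatedly remove a quarter of its frequencies. To analyze one round, fix $m\ge8$ frequencies $\omega_s$ and weights $w_s>0$, and write
$$f_s=w_sh_{\omega_s},\qquad f=\sum_{s=1}^mf_s,\qquad \Gamma_m=60d\ln(10dNm^8),\qquad\alpha_m=\sqrt{2\Gamma_m/m}.$$
Let $z$ be uniform in $[-1,1]^m$. We first bound the probability that the perturbation $\sum_sz_sf_s$ is almost nonnegative at one scale.

**Lemma 3.1 (One scale).** *Let $t>0$ and $S=\{x\in B:f(x)\le t\}$. There is a finite set $P\subset\mathbb Z^d$ such that:*

1. *every $p\in P$ satisfies $\|p\|_\infty\le2Nm^8$ and $|p|_f\le m^8\sqrt t$;*
2. *distinct $p,p'\in P$ satisfy $|p-p'|_f>m^{-6}\sqrt t$, and every $x\in S$ satisfies $|x-p|_f\le m^{-6}\sqrt t$ for some $p\in P$;*
3. *$\Pr\big[\sum_sz_sf_s(x)\ge-t/m^2\text{ for all }x\in S\big]\ge1/|P|$.*

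The proof is in Appendix A. Sets $P$ from well-separated scales have distinct sums, and these sums lie in a box that is not much larger than $B$. This bounds the product of their sizes and gives the key estimate.

**Lemma 3.2 (All scales).** *For every choice of frequencies and weights,*
$$\Pr\Big[\sum_sz_sf_s(x)\ge-f(x)/m\ \text{ for all }x\in B\Big]\ge e^{-\Gamma_m}.$$

The proof is in Appendix B. The next lemma turns this into a two-sided estimate. It is a variant of a symmetrization theorem of Reis & Rothvoss (2026), and Appendix C gives a short fixed-point proof.

**Lemma 3.3.** *If $\alpha_m\le1$, then the symmetric convex set*
$$Q=\Big\{v\in[-1,1]^m:\ \Big|\sum_sv_sf_s(x)\Big|\le2\alpha_mf(x)\ \text{ for all }x\in B\Big\}$$
*has volume at least $e^{-2m}$.*

*Proof of Theorem 1.2.* Let $g(\omega)=\min\{4,\|\omega\|_1^2\}$. The mean of a bounded random vector in finite dimension lies in the convex hull of its values. Apply this to $((h_\omega(x))_{x\in B},g(\omega))$ with $\omega\sim\mu$. We obtain finitely many frequencies and positive weights with
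$$f=\psi\text{ on }B,\qquad\sum_sw_s=1,\qquad\sum_sw_sg(\omega_s)=\tau .$$

Set $m_*=\lceil C\varepsilon^{-2}d\ln(dN/\varepsilon)\rceil$. For a large absolute constant $C$, we have $m_*\ge8$ and $\alpha_{m_*}\le\min\{1,\varepsilon/(60C_0)\}$. Differentiation shows that $m^{1/4}\alpha_m$ is decreasing for $m\ge8$.

Suppose the current number of frequencies is $m>m_*$. By Lemma 3.3, the Gaussian measure of $Q$ is at least $(2\pi e)^{-m/2}e^{-2m}\ge e^{-4m}$. Apply Theorem 2.5 with
$$H=\Big\{v:\ \sum_sv_sw_s=\sum_sv_sw_sg(\omega_s)=0\Big\}.$$
After replacing $v$ by $-v$ if necessary, at least $m/4$ coordinates of $v$ equal $-1$. Replace $w_s$ by $(1+v_s)w_s$ and discard zero weights. At most $3m/4$ frequencies remain. The sums $\sum w_s$ and $\sum w_sg(\omega_s)$ do not change, and each value of $f$ on $B$ is multiplied by a factor in $1\pm2C_0\alpha_m$.

Repeat until $m\le m_*$. The relative errors of the rounds sum to at most
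$$2C_0\alpha_{m_*}\sum_{i\ge0}(3/4)^{i/4}\le30C_0\alpha_{m_*}\le\varepsilon/2 .$$
So the final $f$ lies in $(1\pm\varepsilon)\psi$ on $B$. This is the first claim.

For real $x,y\in[-N,N]^d$, write $x-y=u+e$ with $u\in B$ and $\|e\|_\infty\le1$. Since $2h_\omega(e)\le g(\omega)$, both $2\psi(e)$ and $2f(e)$ are at most $\tau$. By Fact 2.1, replacing $x-y$ by $u$ changes each of the two distances by at most $\sqrt\tau$. Hence their difference is at most $\varepsilon(\operatorname{dist}_\varphi(x,y)+\sqrt\tau)+2\sqrt\tau$. ∎

### 3.2 Dimension Reduction for Distances and Clustering

*Proof of Theorem 1.1.* Take $\Phi$ from Theorem 1.2 with error $\varepsilon/3$. Let $\Pi=G\Phi$, where $G$ is a $D\times2m$ matrix of independent uniform entries $\pm D^{-1/2}$. With probability at least $1-\delta$, the matrix $G$ preserves the norm of $\Phi(x)-\Phi(y)$ within $1\pm\varepsilon/3$ (Achlioptas, 2003). Evaluating $\Phi$ takes $O(md)$ operations, and applying $G$ takes $O(mD)$. ∎

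For a partition $\mathcal C=\{C_1,\dots,C_k\}$ of a data set, let
$$\operatorname{cost}^\varphi_p(\mathcal C)=\sum_{i=1}^k\min_{c_i}\sum_{x\in C_i}\|\varphi(x)-c_i\|_2^p,$$
where the centers range over the target space. Define the cost under other mappings in the same way.

**Corollary 3.4.** *Fix $p\ge1$. For every kernel and $0<\varepsilon,\delta<\frac14$, there is an oblivious mapping $\Pi$ into $O_p(\varepsilon^{-2}\log\frac k{\varepsilon\delta})$ dimensions with the following property. For every data set in $X$, with probability at least $1-\delta$, all its $k$-partitions satisfy $\operatorname{cost}_p^\Pi(\mathcal C)\in(1\pm\varepsilon)\operatorname{cost}_p^\varphi(\mathcal C)$. The evaluation time is as in Theorem 1.1.*

*Proof.* By Theorem 1.2, the correspondence $\varphi(x)\mapsto\Phi(x)$ on $X$ and its inverse are $(1+O(\varepsilon))$-Lipschitz. By Kirszbraun's theorem, both extend to the whole spaces with the same constants. Mapping optimal centers through these extensions shows that $\Phi$ preserves every cost within $1\pm O_p(\varepsilon)$.

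Makarychev et al. (2019) proved that a Gaussian projection to the stated dimension preserves the costs of all $k$-partitions of a finite Euclidean set within $1\pm\varepsilon$, with probability $1-\delta$. Compose the two mappings and rescale $\varepsilon$. ∎

**Remark 3.5 (Circuit size).** Let $\varepsilon$ be fixed and $\delta=b^{-O(1)}$, and allow a rounding error $b^{-O(1)}$. Then $m=O(b\log b)$ and $D=O(\log b)$. Inputs are integer vectors, so it suffices to store $\omega_s/2\pi$ modulo $1$, with $O(\log(Nb))$ bits per coordinate. With fast multiplication, each phase $\langle\omega_s,x\rangle$ costs $b\operatorname{polylog}b$ gates. All remaining operations involve $O(\log b)$-bit numbers. Hence $\Pi$ has circuits of size $b^2\operatorname{polylog}b$.

### 3.3 Proof of Theorem 1.3: Sampling the Frequencies

Call $a_1,\dots,a_r\in B$ *anchors* if every $x\in B$ is a signed sum of distinct $a_i$, each of which satisfies $\psi(a_i)\le\psi(x)$. If $K$ is nonincreasing in each $|x_i|$, binary expansion shows that the points $2^je_i$ with $1\le2^j\le2N$ are anchors.

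In general, scan $B$ in nondecreasing order of $\psi$. Keep a point if it is not a signed sum of distinct points kept before. The kept points are anchors. Their subset sums are distinct, because a coincidence would express the last point involved through earlier ones. Thus $2^r\le(5Nr)^d$, and Fact 2.2 gives $r\le2d\log_2(10dN)$.

Let $A$ consist of the anchors with $\psi(a)>0$. The others have $h_\omega(a)=0$ for $\mu$-almost every $\omega$. Note that $\int q\,d\mu=1$. Fix $x\in B$, and let $A_x\subseteq A$ be the points used in its signed sum. By Fact 2.1 and Cauchy–Schwarz, for $\mu$-almost every $\omega$,
$$h_\omega(x)\le r\sum_{a\in A_x}h_\omega(a)\le r\,\psi(x)\sum_{a\in A}\frac{h_\omega(a)}{\psi(a)}\le r^2\psi(x)\,q(\omega).$$
So under $q\,d\mu$, the variable $h_\omega(x)/q(\omega)$ has mean $\psi(x)$ and lies in $[0,r^2\psi(x)]$. By the Chernoff bound, the average of $m\ge3r^2\varepsilon^{-2}\ln\frac2\delta$ copies lies in $(1\pm\varepsilon)\psi(x)$ with probability at least $1-\delta$. ∎

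## 4 Lower Bounds

The first bound allows arbitrary frequencies, including ones outside the support of $\mu$.

**Theorem 4.1.** *For all $d,N\ge1$ and $\kappa\ge1$, there is a kernel for which every Fourier mapping that preserves all squared distances in $X$ within a factor $\kappa$ has $\Omega(d\log(2dN))$ frequencies. The hidden constant is absolute.*

The proof is in Appendix D. It builds a long chain of lattices, each step of which forces a frequency whose weight has a different order of magnitude.

The factor $\varepsilon^{-2}$ in Theorem 1.2 is also needed, up to a logarithm. For $K(x)=\prod_i\max\{0,1-|x_i|\}$, the Gram matrix of $\Phi$ on $X$ has unit diagonal and off-diagonal entries at most $\varepsilon$ in absolute value. When $|X|^{-1/2}\le\varepsilon<\frac12$, such a matrix has rank $\Omega(b/(\varepsilon^2\log\frac1\varepsilon))$ (Alon, 2003).

The second bound applies to mappings of any form. Under a fixed encoding, descriptions of $s$ bits specify at most $2^s$ mappings, so we state it for families of mappings.

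**Theorem 4.2.** *Let $b$ be sufficiently large, and let $\mathcal F$ be a finite family of mappings $X\to\ell_2$. Suppose that for every kernel there is a random $\Pi\in\mathcal F$ such that, for all $x,y\in X$,*
$$\Pr\Big[\,|\operatorname{dist}_\Pi(x,y)-\operatorname{dist}_\varphi(x,y)|\le\tfrac1{50}\operatorname{dist}_\varphi(x,y)+\tfrac1b\,\Big]\ge1-b^{-3}.$$
*Then $\log_2|\mathcal F|=\Omega(b^2/\log^2b)$.*

The proof is in Appendix E. The kernel hides a Hamming cube behind an invertible binary matrix, and any good embedding reveals many rows of that matrix through its Fourier coefficients. There are $2^{O(S\log S)}$ circuits of size $S\ge b$, so the second part of Theorem 1.4 follows.

The third bound shows that preprocessing cannot be made efficient in the black-box model.

**Theorem 4.3.** *Consider a randomized algorithm that accesses $K$ only by evaluating it and by sampling from $\mu$. Suppose it computes $\Pi(x)$ with at most $T$ such queries, including those made in preprocessing. Suppose also that for every kernel and all $x,y\in\{0,1\}^d$, the relative error is at most $\frac12$ with probability at least $\frac23$. Then $T=\Omega(2^d)$.*

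The proof is in Appendix F.

## 5 Beyond Single Points: Kernel Distance between Pairs

For a mapping $\Pi$, write
$$\operatorname{dist}_\Pi(x_1,x_2;y_1,y_2)=\|\Pi(x_1)+\Pi(x_2)-\Pi(y_1)-\Pi(y_2)\|_2 .$$

**Theorem 5.1.** *Let $d$ be sufficiently large, and let $\mathcal F$ be a finite family of mappings $\{-1,0,1\}^d\to\ell_2$. Suppose that for every kernel there are $\kappa<\infty$ and a random $\Pi\in\mathcal F$ with the following property: on each quadruple, $\operatorname{dist}_\Pi$ is within a factor $\kappa$ of $\operatorname{dist}_\varphi$ with probability at least $\frac23$. Then*
$$\log_2|\mathcal F|\ge\exp\big(\Omega(\log^2d/\log\log d)\big).$$

*Proof.* Let $q$ be the largest power of two with $2(q^3+1)^{3q}\le d$. Then $q\log q=\Omega(\log d)$. Put $q_2=q$, and let $q_3$ be the power of three in $[q,3q)$. Let $\mathcal S$ be the family of $(q^2-1)$-element subsets of $[q^3]$. Its size is
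$$M\ge q^{q^2-1}=\exp\big(\Omega(\log^2d/\log\log d)\big).$$

**The vectors.** For $p\in\{2,3\}$ and $S,T\in\mathcal S$, define vectors indexed by the sets $I\subseteq[q^3]$ with $|I|<q_p$:
$$u^p_S(I)=\mathbf 1[I\subseteq S],\qquad v^p_T(I)=(-1)^{|I|}\,\mathbf 1[I\cap T=\emptyset].$$
With $t=|S\setminus T|$, we have $\langle u_S^p,v_T^p\rangle=\sum_{k<q_p}(-1)^k\binom tk$. This equals $1$ if $t=0$, and $\pm\binom{t-1}{q_p-1}$ otherwise. By Lucas' theorem, it is divisible by $p$ unless $q_p\mid t$. If $S\ne T$, then $0<t<q_2q_3$. In that case $p$ divides $\langle u_S^p,v_T^p\rangle$ for at least one $p\in\{2,3\}$.

The two index sets together have at most $d$ elements. Padding with zeros, define vectors in $\mathbb R^d$ by
$$\omega_S=\big(\pi u_S^2,\ \tfrac{2\pi}3u_S^3\big),\qquad x_T=(v_T^2,0),\qquad y_T=(0,v_T^3).$$

**The kernels.** For nonempty $\mathcal T\subseteq\mathcal S$, let $K_{\mathcal T}(x)=\frac1{|\mathcal T|}\sum_{S\in\mathcal T}\cos\langle\omega_S,x\rangle$. For this kernel,
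$$\operatorname{dist}_\varphi(0,x_T+y_T;x_T,y_T)^2=\frac1{|\mathcal T|}\sum_{S\in\mathcal T}\big|1-e^{\mathrm i\langle\omega_S,x_T\rangle}\big|^2\,\big|1-e^{\mathrm i\langle\omega_S,y_T\rangle}\big|^2=\frac{12}{|\mathcal T|}\,\mathbf 1[T\in\mathcal T].$$

**Counting.** Each $\Pi\in\mathcal F$ defines a string in $\{0,1\}^{\mathcal S}$ that records which of these $M$ quadruples have nonzero distance. By averaging, for each $\mathcal T$ some $\Pi$ gives a string within Hamming distance $M/3$ of the indicator of $\mathcal T$. A Hamming ball of this radius has at most $2^{0.92M}$ points. Therefore $|\mathcal F|\ge(2^M-1)2^{-0.92M}$. ∎

# Appendices

## A Proof of Lemma 3.1

Dividing all weights by $t$, we may assume $t=1$. The set $S$ is symmetric and contains $0$.

**Replacing heavy frequencies.** Put $\lambda_s=1$ if $w_s\le m^3$, and $\lambda_s=\lfloor\sqrt{w_s/m^3}\rfloor$ otherwise. Define
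$$\tilde w_s=w_s/\lambda_s^2,\qquad\tilde f_s=\tilde w_s\,h_{\lambda_s\omega_s}.$$
Then $\tilde w_s\le4m^3$ for every $s$, and $\tilde w_s\ge m^3$ whenever $w_s>m^3$. Since $\lambda_s$ is an integer, Fact 2.1 gives $\tilde f_s\le f_s$ everywhere.

Suppose $w_s>m^3$, and let $\theta\in[-\pi,\pi]$ be congruent to $\langle\omega_s,x\rangle$ modulo $2\pi$. We have $\frac{u^2}2-\frac{u^4}{24}\le1-\cos u\le\frac{u^2}2$ for all real $u$, and $1-\cos\theta\ge2\theta^2/\pi^2$. Hence
$$f_s(x)-\tilde f_s(x)\le\frac{\tilde w_s\lambda_s^4\theta^4}{24}=\frac{(w_s\theta^2)^2}{24\tilde w_s}\le\frac{\pi^4f_s(x)^2}{96m^3}\le\frac{2f_s(x)^2}{m^3}.$$
For the other indices, $\tilde f_s=f_s$. Since $\sum_sf_s(x)^2\le f(x)^2$, it follows that
$$\sum_s|f_s(x)-\tilde f_s(x)|\le2m^{-3}\qquad\text{for all }x\in S.\tag{1}$$

**A stationary function.** We use the random coefficients of Basu, Kothari, Meka & Tudose (2026). Let $\zeta_1,\dots,\zeta_m\in\mathbb C$ be independent, each formed from the first two coordinates of a uniform point on the unit sphere of $\mathbb R^3$. Each $\zeta_s$ is rotation invariant, has modulus at most $1$, and has real part uniform in $[-1,1]$. So we may take $z_s=\operatorname{Re}\zeta_s$. Define
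$$F(y)=\sum_s\tilde w_s\operatorname{Re}\big(\zeta_se^{\mathrm i\lambda_s\langle\omega_s,y\rangle}\big),\qquad y\in\mathbb Z^d.$$
The law of $F$ is invariant under translations, and $|F|\le\sum_s\tilde w_s\le4m^4$. Moreover,
$$2F(0)-F(x)-F(-x)=2\sum_sz_s\tilde f_s(x).\tag{2}$$
By Cauchy–Schwarz and $\tilde f_s\le f_s$,
$$|F(y)-F(y')|\le\Big(\sum_s\tilde w_s\Big)^{1/2}\Big(2\sum_s\tilde f_s(y-y')\Big)^{1/2}\le3m^2\,|y-y'|_f.\tag{3}$$

**Climbing to a local maximum.** Let $Y$ be the set of sums of $m^8$ elements of $S$. Let $P$ be a maximal subset of $Y$ whose distinct points satisfy $|p-p'|_f>m^{-6}$. This set is deterministic. Statement 1 follows from subadditivity. Statement 2 follows from maximality, because $S\subseteq Y$.

Fix any realization of $F$ and start at $y=0$. While some $x\in S$ satisfies $F(y+x)>F(y)+m^{-3}$, move to $y+x$. Since $|F|\le4m^4$, this stops after at most $8m^7\le m^8$ steps, at a point $y\in Y$. Choose $p\in P$ with $|y-p|_f\le m^{-6}$. Applying (3) twice, for every $x\in S$ we get
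$$F(p+x)\le F(y+x)+3m^{-4}\le F(y)+m^{-3}+3m^{-4}\le F(p)+2m^{-3}.$$

Let $\mathcal E_p$ be the event that $F(p+x)\le F(p)+2m^{-3}$ for all $x\in S$. We have shown that $\mathcal E_p$ always holds for some $p\in P$. By translation invariance, each $\mathcal E_p$ has the same probability as $\mathcal E_0$. So $\Pr[\mathcal E_0]\ge1/|P|$.

On $\mathcal E_0$, equation (2) gives $\sum_sz_s\tilde f_s(x)\ge-2m^{-3}$ for all $x\in S$. By (1), $\sum_sz_sf_s(x)\ge-4m^{-3}\ge-m^{-2}$. This proves Statement 3. ∎

## B Proof of Lemma 3.2

Points with $f(x)=0$ impose no condition. For $j\in\mathbb Z$, let
$$B_j=\{x\in B:m^{j-1}<f(x)\le m^j\},$$
and let $J$ be the finite set of $j$ with $B_j\ne\emptyset$. For $j\in J$, let $P_j$ be given by Lemma 3.1 with $t=m^j$.

Let $\mathcal G_j$ be the event that $\sum_sz_sf_s(x)\ge-f(x)/m$ for all $x\in B_j$. On $B_j$ we have $t/m^2<f(x)/m$, so $\Pr[\mathcal G_j]\ge1/|P_j|$. Each $\mathcal G_j$ is increasing in $z$, because $f_s\ge0$. By Theorem 2.3, it suffices to prove
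$$\prod_{j\in J}|P_j|\le(10dNm^8)^{60d}.\tag{4}$$

First, $|P_j|\ge2$. Indeed, any $x\in B_j$ has $|x|_f>m^{-1/2}\sqrt t>2m^{-6}\sqrt t$. So no single point is within $m^{-6}\sqrt t$ of both $0$ and $x$.

Split $J$ into residue classes modulo $30$, and let $J'$ be a nonempty class. We claim that the map $(p_j)_{j\in J'}\mapsto\sum_jp_j$ is injective on $\prod_{j\in J'}P_j$. Consider two different tuples, and let $j$ be the largest index at which they differ. Then $|p_j-p'_j|_f>m^{j/2-6}$, while the smaller indices satisfy
$$\Big|\sum_{i\in J',\,i<j}(p_i-p_i')\Big|_f\le\sum_{l\ge1}2m^{8}\,m^{j/2-15l}\le4m^{j/2-7}<m^{j/2-6}.$$
So the two sums are different.

Let $u=\log_2\prod_{j\in J'}|P_j|$, and note that $u\ge|J'|$. All the sums are integer points with $\ell_\infty$ norm at most $2Nm^8|J'|$. By injectivity, $2^u\le(5Nm^8u)^d$. Fact 2.2 gives $u\le2d\log_2(10dNm^8)$. Multiplying over the $30$ classes proves (4). ∎

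## C Proof of Lemma 3.3

Write $\alpha=\alpha_m$ and $\Gamma=\Gamma_m$. For $\sigma\in[\alpha,1]^m$, define the convex body
$$C_\sigma=\Big\{z\in[-1,1]^m:\ \sum_s\sigma_sz_sf_s(x)\ge-f(x)/m\ \text{ for all }x\in B\Big\}.$$
Apply Lemma 3.2 with weights $\sigma_sw_s$. Since $\sum_s\sigma_sf_s\le f$, we get $\Pr[z\in C_\sigma]\ge e^{-\Gamma}$.

The centroid $c=c(\sigma)$ of $C_\sigma$ is continuous in $\sigma$, by dominated convergence. By Jensen's inequality and Hoeffding's lemma,
$$e^{\|c\|_2^2}\le\mathbb E\big[e^{\langle c,z\rangle}\mid z\in C_\sigma\big]\le e^\Gamma\,\mathbb E\,e^{\langle c,z\rangle}\le e^{\Gamma+\|c\|_2^2/2}.$$
Thus $\|c\|_2^2\le2\Gamma=\alpha^2m$.

The map $\sigma\mapsto\big(\alpha/\max\{\alpha,|c_s(\sigma)|\}\big)_s$ is continuous from $[\alpha,1]^m$ to itself. By Brouwer's theorem it has a fixed point $\sigma$. At this point $\sigma_s|c_s|\le\alpha$ and $\ln(1/\sigma_s)\le c_s^2/\alpha^2$ for every $s$. In particular, $\prod_s\sigma_s\ge e^{-m}$.

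Let $U=(C_\sigma-c)\cap(c-C_\sigma)$. By Theorem 2.4, $\operatorname{vol}(U)\ge e^{-\Gamma}\ge e^{-m}$. If $u\in U$, then both $c+u$ and $c-u$ lie in $C_\sigma$. Hence $u\in[-1,1]^m$, and for all $x\in B$,
$$\Big|\sum_s\sigma_su_sf_s(x)\Big|\le\sum_s\sigma_sc_sf_s(x)+\frac{f(x)}m\le2\alpha f(x),$$
where we used $\alpha\ge1/m$. So $Q$ contains the image of $U$ under $u\mapsto(\sigma_su_s)_s$, and this image has volume at least $e^{-2m}$. ∎

## D Proof of Theorem 4.1

By ignoring at most half of the coordinates, we may assume $d=2^k$.

**A chain of lattices.** Let $H=\begin{pmatrix}1&1\\1&-1\end{pmatrix}$. For $0\le i\le k$, put $H_i=H^{\otimes i}\otimes I_{2^{k-i}}$ and $\Lambda_i=H_i\mathbb Z^d$. For $i<k$ we have $H_{i+1}=H_iT_i$, where $T_i=I_{2^i}\otimes H\otimes I_{2^{k-i-1}}$. This matrix satisfies $T_i^2=2I$ and $|\det T_i|=2^{d/2}$. So $2\Lambda_i\subseteq\Lambda_{i+1}\subseteq\Lambda_i$, and $\Lambda_{i+1}$ has index $2^{d/2}$ in $\Lambda_i$.

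Continue the sequence by $\Lambda_{k+i}=2^i\Lambda_k$ for $1\le i\le\lfloor\log_2N\rfloor+1$. Every lattice except the last has a basis contained in $X$. Start from the last lattice, and pass from each $\Lambda_{i+1}$ to $\Lambda_i$ by adjoining missing basis vectors one at a time. This gives a chain $L_0\subset\dots\subset L_r=\mathbb Z^d$ with steps of index two, and points $x_j\in X$, such that
$$x_j\in L_j\setminus L_{j-1},\qquad 2x_j\in L_{j-1},\qquad r=\tfrac d2\log_2d+d(\lfloor\log_2N\rfloor+1).$$

**The kernel.** The element $x_j$ has order two in the finite group $\mathbb Z^d/L_{j-1}$. So some character $e^{\mathrm i\langle\omega_j,\cdot\rangle}$ is trivial on $L_{j-1}$ and equals $-1$ at $x_j$. Put $R=5\kappa^2r$, and give $\omega_j$ spectral mass proportional to $R^j$. Rescale $\psi$ and the weights of the Fourier mapping by a common factor, so that $\psi=\sum_jR^jh_{\omega_j}$. The terms with index above $j$ vanish at $x_j$, and those with index at least $j$ vanish at $2x_j$. Therefore
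$$2R^j\le\psi(x_j)\le4R^j,\qquad\psi(2x_j)\le4R^{j-1}.$$

**Counting frequencies.** Suppose that a mapping with $m\le r$ frequencies preserves $\psi$ on $B$ within a factor $\kappa$. Fix $j$. Some frequency $\omega$ of the mapping, with weight $w$ and $h=h_\omega(x_j)$, satisfies
$$\frac{2R^j}{\kappa r}\le wh\le4\kappa R^j.$$
We have $h_\omega(2x_j)=2h(2-h)$ and $2x_j\in B$. So $2wh(2-h)\le4\kappa R^{j-1}$, which gives $2-h\le\kappa^2r/R<1$. Thus $1\le h\le2$ and
$$w\in\big[R^j/(\kappa r),\ 4\kappa R^j\big].$$
These intervals are disjoint for different $j$. Hence $m\ge r=\Omega(d\log(2dN))$. ∎

## E Proof of Theorem 4.2

**A cube inside the grid.** Let $R=2\lceil b^2\rceil$, $\ell=1+\lfloor\log_RN\rfloor$ and $n=d\ell$. Then $\Omega(b/\log b)\le n\le b$. Index the coordinates of $v,a\in\{0,1\}^n$ by pairs $(i,j)$ with $i\in[d]$ and $0\le j<\ell$. Define $x(v)\in X$ and $\omega(a)\in\mathbb R^d$ by
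$$x(v)_i=-N+\sum_jv_{ij}R^j,\qquad\omega(a)_i=\pi\sum_ja_{ij}R^{-j}.$$
In $\langle\omega(a),x(v)-x(v')\rangle$, the terms with a positive power of $R$ are multiples of $2\pi$. The terms with a negative power sum to at most $\pi n/(R-1)\le\pi/b$ in absolute value. So, modulo $2\pi$, this inner product is within $\pi/b$ of $\pi\langle a,v-v'\rangle$.

Identify $\{0,1\}^n$ with $\mathbb F_2^n$. For an invertible matrix $A$ over $\mathbb F_2$ with rows $a_1,\dots,a_n$, let
$$K_A(x)=\frac1n\sum_k\cos\langle\omega(a_k),x\rangle .$$
By Minkowski's inequality, the kernel distance between $x(v)$ and $x(v')$ is within $\pi/b$ of
$$D_A(v,v')=2\sqrt{|A(v+v')|/n},$$
where $|\cdot|$ is Hamming weight. Nonzero values of $D_A$ are at least $2/\sqrt b$. Call a pair $(v,v')$ *good* if $\operatorname{dist}_\Pi(x(v),x(v'))\in(1\pm\frac1{20})D_A(v,v')$. For large $b$, each pair is good with probability at least $1-b^{-3}$.

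**Fixing a mapping.** Let $u_k=A^{-1}e_k$, and let $v,v'$ be independent and uniform. By averaging, there is a fixed $\Pi\in\mathcal F$ for which each of the $n+2$ random pairs $(0,v)$, $(v,v')$ and $(v,v+u_k)$ is good except with probability $(n+2)b^{-3}=O(n^{-2})$.

Let $g(v)$ be the projection of $\Pi(x(v))-\Pi(x(0))$ onto the ball of radius $3$ about the origin. The projection has no effect when $(0,v)$ is good. Put $W(a)=\|\mathbb E_v(-1)^{\langle a,v\rangle}g(v)\|_2^2$. The function $W$ depends only on $\Pi$, and $\sum_aW(a)\le9$.

We have $D_A(v,v+u_k)^2=4/n$ and $\mathbb E\,D_A(v,v')^2=2$. For large $n$, Parseval's identity therefore gives
$$\sum_{a:\,\langle a,u_k\rangle=1}W(a)=\tfrac14\mathbb E\|g(v+u_k)-g(v)\|_2^2\le\frac{1.05^2}n+O(n^{-2})\le\frac{1.11}n,\tag{5}$$
$$\sum_{a\ne0}W(a)=\tfrac12\mathbb E\|g(v)-g(v')\|_2^2\ge0.95^2-O(n^{-2})\ge0.9.\tag{6}$$

**Recovering rows.** We compare (5) and (6) as in the Fourier proof of the inequality of Enflo (1969). A row of $A$ satisfies $\langle a,u_k\rangle=1$ for exactly one $k$. Every other nonzero $a$ does so for at least two values of $k$. Summing (5) over $k$ and using (6), we obtain
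$$\sum_kW(a_k)\ge2\cdot0.9-1.11=0.69.$$
Also, (5) gives $W(a_k)\le1.11/n$ for each $k$. So at least $n/3$ rows satisfy $W(a_k)\ge1/(4n)$, since otherwise the sum would be at most $0.37+0.25<0.69$. These rows lie in the list
$$L(\Pi)=\{a:W(a)\ge1/(4n)\},$$
which depends only on $\Pi$ and has at most $36n$ elements.

**Counting.** A uniform binary matrix is invertible with probability greater than $\frac14$. Hence a fixed list of size at most $36n$ contains $n/3$ rows of a uniform invertible matrix with probability at most
$$4\cdot2^n(36n/2^n)^{n/3}\le2^{-n^2/4}$$
for large $n$. Every invertible $A$ has this property for some list $L(\Pi)$ with $\Pi\in\mathcal F$. Thus $|\mathcal F|\ge2^{n^2/4}$. ∎

## F Proof of Theorem 4.3

The argument follows the oracle separations between testing an equivalence relation and computing an invariant for it (Blass & Gurevich, 1984).

Let $\eta=2^{-d}$. For a full-rank lattice $L\subseteq\mathbb Z^d$, define
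$$K_L(x)=1-\eta+\eta\sum_{u\in L}\prod_{i=1}^d\max\{0,1-2|x_i-u_i|\}.$$
The sum is the normalized autocorrelation of the indicator of $[0,\frac12]^d$ on $\mathbb R^d/L$. So $K_L$ is a kernel, and a sample from its spectral measure is $0$ with probability at least $1-\eta$.

Let $L_0=2\mathbb Z^d$, and let $L_s=L_0\cup(s+L_0)$ for nonzero $s\in\{0,1\}^d$. The kernels $K_{L_0}$ and $K_{L_s}$ differ only on the set $U_s$ of points at $\ell_\infty$ distance less than $\frac12$ from $s+L_0$. The sets $U_s$ are pairwise disjoint.

Choose $x\in\{0,1\}^d$ and nonzero $s$ independently and uniformly, and let $y=x\oplus s$. The distance between $x$ and $y$ is zero under $K_{L_s}$ and positive under $K_{L_0}$. Hence $\Pr[\Pi(x)=\Pi(y)]$ must be at least $\frac23$ in the first case and at most $\frac13$ in the second.

Consider the ideal execution in which values are answered by $K_{L_0}$ and every spectral sample is $0$. Each of $x$ and $y$ is individually independent of $s$. So the ideal computations of $\Pi(x)$ and $\Pi(y)$ query $U_s$ with total probability at most $2T/(2^d-1)$. Under either kernel, the real execution agrees with the ideal one unless such a query occurs or a nonzero sample is drawn. The latter has probability at most $2T\eta$. Therefore
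$$\frac13\le4T\eta+\frac{2T}{2^d-1},$$
which gives $T=\Omega(2^d)$. ∎
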